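# A Sign-by-Sign Proof of the Decorrelation Property of Random Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—Farhadzadeh *et al.* stated entrywise bounds on the covariance of a Gauss-Markov vector with correlation coefficient $0<\rho<1$ after projection by an $L\times N$ random sign matrix, $1<L\le N$. We show that averaging out the signs one at a time gives in a few lines everything that their argument establishes. That argument drops a union bound factor, so for the diagonal elements it supports only a failure probability $L$ times the stated one. We recover this factor by a scalar recursion, which yields an elementary proof of the proposition with its original constants.**

## I. Introduction

Content identification systems replace an image by a short binary fingerprint, whose bits should be as close to independent as possible. Neighbouring pixels are strongly correlated, so the transform that precedes binarization has to remove correlation. The Karhunen-Loève transform does so exactly, but depends on the source. Random projections (RP) need no knowledge of the source and can be generated from a secret key.

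Farhadzadeh, Voloshynovskiy, Koval, Holotyak and Beekhof [1, Proposition 1] quantified how well RP decorrelate a Gauss-Markov source. Their proof, the only one known to us, expands each covariance element by lags. It then separates the lags by convexity, treats each lag as a sum of independent products, and recombines the bounds. In the last line of [1, Eq. (9)] a factor $2L$ disappears. Once it is restored, the failure probability for the diagonal is $2L^{1-1/\rho}$ instead of the stated $2L^{-1/\rho}$.

The covariance elements are quadratic forms in independent signs, so one could also apply the Hanson-Wright inequality [2], [3]. However, even its sharp form [3] does not give the stated constants for all $N$, $L$ and $\rho$.

Our goal is a proof that is both simpler and complete. It has two parts. The first replaces the whole argument of [1] by two direct applications of the Azuma-Hoeffding bound [4], [5], with no expansion by lags. The second is longer and has no counterpart in [1]: it supplies the missing factor $L$.

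The tools are classical. Successive conditioning in a quadratic form is used, for example, in [2]. Compensating a conditionally symmetric sum by its squared increments is the method of [6], [7]. Recursive evaluation of the Laplace transform of a quadratic functional is familiar for Gaussian autoregressions [8]. We prove everything that we use.

Section II contains the proofs. Section III shows why the argument of [1] cannot reach the stated diagonal bound, and Section IV concludes.

**Notations:** A *sign* is a random variable uniform on $\{\pm1\}$, and $E[\cdot]$ denotes expectation. We write $n=N-1$, $\ell=\ln L$, $q=\rho^n$, $m_j=\rho+\dots+\rho^j$ and $m=m_n$.

## II. Statistical Analysis

Let $\mathbf w$ be an $L\times N$ matrix whose elements are independent signs divided by $\sqrt N$. For a given $\mathbf w$, the projected data $\tilde{\mathbf X}=\mathbf w\mathbf X$ have covariance

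$$\mathbf K_{\tilde{\mathbf x}\tilde{\mathbf x}}=\mathbf w\mathbf K_{\mathbf{xx}}\mathbf w^T.\tag{1}$$

### A. Correlated Data Analysis

For the Gauss-Markov source,

$$\mathbf K_{\mathbf{xx}}^{kl}=\sigma_X^2\rho^{|k-l|},\qquad 1\le k,l\le N.\tag{2}$$

**Proposition 1** (stated in [1]). Let $1<L\le N$ and $0<\rho<1$. Then

$$\Pr\Big\{\max_{i\ne j}|\mathbf K^{ij}_{\tilde{\mathbf x}\tilde{\mathbf x}}|>\beta\sigma_X^2\Big\}<\frac1L,\tag{3a}$$

$$\Pr\Big\{\max_i|\mathbf K^{ii}_{\tilde{\mathbf x}\tilde{\mathbf x}}-\sigma_X^2|>\alpha\sigma_X^2\Big\}<\frac2{L^{1/\rho}},\tag{3b}$$

where $\beta=\frac{1-\rho^N}{1-\rho}\sqrt{\frac{12}N\ln L}$ and $\alpha=\frac{1-\rho^{N-1}}{1-\rho}\sqrt{\frac{8\rho}N\ln L}$.

We may take $\sigma_X=1$.

**Lemma 1** (Azuma-Hoeffding). Let $Y=\sum_k\varepsilon_kA_k$ be a finite sum, where the $\varepsilon_k$ are independent signs, $A_k$ depends only on the signs before $\varepsilon_k$, and $|A_k|\le a_k$. Then $\Pr\{|Y|>t\}\le2\exp\big(-t^2/(2\sum_ka_k^2)\big)$ for $t>0$.

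*Proof:* In $E[e^{sY}]$, average out the signs from last to first. Each contributes a factor $\cosh(sA_k)\le e^{s^2a_k^2/2}$. Apply Markov's inequality with $s=\pm t/\sum_ka_k^2$. ■

*Proof of (3a):* Let $\varepsilon$ and $\varepsilon'$ be the signs in rows $i\ne j$, ordered as $\varepsilon_1,\varepsilon'_1,\varepsilon_2,\varepsilon'_2,\dots$ Then

$$N\mathbf K^{ij}_{\tilde{\mathbf x}\tilde{\mathbf x}}=\sum_{k=1}^N\Big(\varepsilon_k\sum_{l<k}\rho^{k-l}\varepsilon'_l+\varepsilon'_k\sum_{l\le k}\rho^{k-l}\varepsilon_l\Big).$$

Each of the $2N$ inner sums has modulus at most $\frac{1-\rho^N}{1-\rho}$. Lemma 1 with $t=N\beta$ gives $\Pr\{|\mathbf K^{ij}_{\tilde{\mathbf x}\tilde{\mathbf x}}|>\beta\}\le2L^{-3}$, and there are fewer than $L^2/2$ pairs $i<j$. ■

For a diagonal element, put $Z_j=\varepsilon_{j+1}\sum_{l\le j}\rho^{j+1-l}\varepsilon_l$, so that $|Z_j|\le m_j$ and

$$\mathbf K^{ii}_{\tilde{\mathbf x}\tilde{\mathbf x}}=1+\frac{2Q}N,\qquad Q=Z_1+\dots+Z_n.$$

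Let $V=\sum_{j=1}^nm_j^2$ and $\tau=\alpha/2$, that is, $\tau^2=2m^2\ell/(\rho N)$. Lemma 1 gives

$$\Pr\{|Q|>N\tau\}\le2\exp\Big(-\frac\ell\rho\cdot\frac{Nm^2}V\Big)<2L^{-1/\rho}.\tag{4}$$

A union bound over the rows yields $2L^{1-1/\rho}$. At this point we have everything that the argument of [1] establishes.

To obtain (3b) itself, it suffices to improve (4) to

$$\Pr\{|Q|>N\tau\}<2e^{-\Lambda},\qquad\Lambda=(1+1/\rho)\,\ell.\tag{5}$$

We average in the same order, now using the recursion

$$Z_0=0,\qquad Z_j=\rho\,\eta_j(1+Z_{j-1}),\tag{6}$$

in which the $\eta_j=\varepsilon_j\varepsilon_{j+1}$ are independent signs.

**Lemma 2.** Let $b\ge1$ and $c=3(b-1)^2/(4b)$.

(i) For $t>0$, $\Pr\{Q>t\}\le\exp\big(nc-bt^2/(2V)\big)$.

(ii) Let $s$ be real and $f(u)=\rho^2\big(u+(s+u)^2\big)$. If $u_0,\dots,u_n\ge0$ satisfy $u_{k+1}\ge f(u_k)$ for $k<n$, then

$$E[e^{bsQ}]\le\exp\Big(nc+\frac b2\sum_{k=0}^nu_k\Big).$$

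*Proof:* For $y>0$, comparing power series gives $\sinh y\le ye^{y^2/6}$. Hence $y^2\coth^2y=y^2+(y/\sinh y)^2\ge1+2y^2/3$, that is, $\tanh y\le y/\sqrt{1+2y^2/3}$. Integrating, and using $2\sqrt x\le b+x/b$, we get for all real $y$

$$\ln\cosh y\le\tfrac32\Big(\sqrt{1+2y^2/3}-1\Big)\le c+\frac{y^2}{2b}.\tag{7}$$

Using (7) in the proof of Lemma 1 gives (i).

For (ii), let $j=n-k\ge1$. By (6), $Z_j^2=\rho^2(1+Z_{j-1})^2$ does not depend on $\eta_j$. Averaging over $\eta_j$ therefore gives

$$\begin{aligned}E_{\eta_j}\Big[e^{bsZ_j+\frac b2u_k(1+Z_j)^2}\Big]&=e^{\frac b2u_k(1+Z_j^2)}\cosh\big(b(s+u_k)Z_j\big)\\&\le e^{c+\frac b2u_k}\,e^{\frac b2u_{k+1}(1+Z_{j-1})^2}.\end{aligned}$$

Start from $e^{bsQ}\le e^{bsQ+\frac b2u_0(1+Z_n)^2}$ and apply this for $k=0,\dots,n-1$. ■

*Proof of (3b):* For $N=2,3,4$, the difference $Nm-(1+\rho)\sum_jm_j$ equals $\rho(1-\rho)$ times $1$, $1+\rho$, $1+\rho^2$, respectively. Thus $V\le m\sum_jm_j<Nm^2/(1+\rho)$, and (4) already gives (5). For $N\ge5$ we show that

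$$\Pr\{Q<-N\tau\}\le\frac{e^{-\Lambda}}L,\qquad\Pr\{Q>N\tau\}\le2^{1-1/L}e^{-\Lambda}.\tag{8}$$

This implies (5), because $2^y<1+y$ for $0<y<1$.

*Lower tail.* A variance is nonnegative, so the event is empty unless $\alpha<1$. Put $v=\rho^2/(1-\rho^2)$, $a=\tau/(v(1-\alpha))$, $u=va^2$ and $s=-a-u$. Then $f(u)=u$. Lemma 2(ii) with $b=1$ and all $u_k=u$, followed by Markov's inequality, gives

$$\Pr\{Q<-N\tau\}\le\exp\Big(-\frac{N\tau^2}{2v(1-\alpha)}\Big)=\exp\Big(-\Lambda\cdot\frac m\rho\cdot\frac{1-q}{1-\alpha}\Big).$$

Here $m/\rho\ge1+\rho$ and $\alpha\ge m/\sqrt N\ge nq/\sqrt N\ge q$. Since $(1+\rho)\Lambda\ge\Lambda+\ell$, the first bound in (8) follows.

*Upper tail.* Put $\xi=(1-\rho)\tau/\rho$. Since $Q<N\rho/(1-\rho)$, we may assume $\xi<1$. Let

$$z=1-\xi,\qquad g=q(2-q),\qquad T=1-g+\rho\xi^2,\qquad b=\frac{N+2\ell}{N+1}>1.$$

The definition of $\tau$ reads $\rho\xi^2=(1-q)^2\,2\ell/N$. Hence $T=(1-q)^2(1+2\ell/N)$ and

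$$\frac\Lambda b=\frac{(N+1)(1+\rho)\xi^2}{2T}.\tag{9}$$

We claim that one of the two parts of Lemma 2 always gives

$$\Pr\{Q>N\tau\}\le e^{nc-\Lambda}.\tag{10}$$

*Case 1: $\rho z^2<g$.* For $n\ge4$, the mean of $|j-N/2|$ over $1\le j\le n$ is at least $1$. By Jensen's inequality,

$$\frac mn=\frac{\rho^{N/2}}n\sum_{j=1}^n\cosh\big((j-N/2)\ln\rho\big)\ge\rho^{N/2}\,\frac{\rho+\rho^{-1}}2\ge\rho^{N/2}.\tag{11}$$

With $\theta=\rho^{N/2-2}\le1$, we obtain

$$\begin{aligned}\frac{1+\rho}n\sum_{j=1}^n(1-\rho^j)^2&=1+\rho-\frac mn\big(2+\rho(1-q)\big)\\&\overset{(a)}\le1+\rho-\rho\theta-g/\theta\\&\overset{(b)}\le1+\rho-g-\rho\big(\theta+z^2/\theta-z^2\big)\overset{(c)}\le T,\end{aligned}$$

where (a) uses (11), (b) uses $(g-\rho z^2)(1/\theta-1)\ge0$, and (c) uses $\theta+z^2/\theta\ge2z$. Since $m_j=\rho(1-\rho^j)/(1-\rho)$, this and (9) give

$$\frac{N^2\tau^2}{2V}\ge\frac{N^2(1+\rho)\xi^2}{2nT}\ge\frac\Lambda b.$$

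Lemma 2(i) now yields (10).

*Case 2: $\rho z^2\ge g$.* Put

$$\gamma=\frac\tau{1+\tau}<\rho,\qquad r=1-\frac{1-\rho^2}{(1+\gamma)^2},\qquad s=\frac{(1-r)\gamma}{\rho^2},\qquad u=\gamma s.$$

Then $f(0)=(1-r)u$ and $f(u)=u$. By convexity of $f$, the numbers $u_k=u(1-r^k)$ satisfy the hypothesis of Lemma 2(ii).

To bound their sum, let $\kappa=(\rho+\gamma)/(1+\gamma)$, so that $0<r\le\kappa\le2\rho/(1+\rho)$. We have

$$\kappa^{2n}\le q\Big(1+\frac{(1-\rho)^2}{4\rho}\Big)^{-n}\overset{(a)}\le\frac{\rho q}{1-\rho+\rho^2}\overset{(b)}\le\rho q(2-\rho)\le\rho g\le(\rho z)^2,$$

where (a) is Bernoulli's inequality with $n\ge4$, and (b) follows from $(2-\rho)(1-\rho+\rho^2)=1+(1-\rho)^3$. Consequently,

$$1-r^N\ge1-\kappa\rho z=\frac{1-\rho^2}{1-\gamma^2}=(1-r)(1+2\tau),$$

where we used $\rho z=(\rho-\gamma)/(1-\gamma)$. Thus $\sum_{k=0}^nr^k\ge1+2\tau$. Since $s\tau=u(1+\tau)$,

$$\begin{aligned}sN\tau-\frac12\sum_{k=0}^nu_k&=\frac u2\Big(N(1+2\tau)+\sum_{k=0}^nr^k\Big)\\&\ge\frac{(N+1)u(1+2\tau)}2=\frac{(N+1)(1+\rho)\xi^2}{2(1-\rho+2\rho\xi)}.\end{aligned}$$

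As $1-\rho+2\rho\xi=T-(\rho z^2-g)\le T$, this is at least $\Lambda/b$ by (9). Lemma 2(ii) and Markov's inequality yield (10).

*The constant.* It remains to check that $nc\le(1-1/L)\ln2$. Let $\varphi(y)=y(y+2\ell+1)/(y-1)$. Since $(N-1)(L-1)\ge2L\ge2\ell+2$ and $L\le N$,

$$\varphi(N)-\varphi(L)=(N-L)\Big(1-\frac{2\ell+2}{(N-1)(L-1)}\Big)\ge0.$$

Therefore

$$nc=\frac{3(N-1)(2\ell-1)^2}{4(N+1)(N+2\ell)}\le\frac{3(2\ell-1)^2}{4\varphi(N)}\le\Big(1-\frac1L\Big)\frac{3(2\ell-1)^2}{4(L+2\ell+1)}.$$

The inequality $e^y\ge e^2y^2/4$ for $y\ge0$, applied at $y=\ell-0.95$, gives $L\ge4.776\,(\ell-0.95)^2$ for $L\ge3$. This also holds for $L=2$. With $\ln2>0.693$ we get

$$(L+2\ell+1)\ln2-\tfrac34(2\ell-1)^2\ge0.3097\,\ell^2-1.9026\,\ell+2.93>0,$$

because $1.9026^2<3.62<4\cdot0.3097\cdot2.93$. This proves (8), and hence (3b). ■

**Remark 1.** Only the covariance (2) was used, so $\mathbf X$ need not be Gaussian.

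### B. Independent Identically Distributed Data

Lemma 1 also gives the corollary of [1], with $6$ in place of its constant $12$.

**Corollary 1.** Let $L>1$, and let the elements of $\mathbf X$ be i.i.d. with variance $\sigma_X^2$. Then $\mathbf K^{ii}_{\tilde{\mathbf x}\tilde{\mathbf x}}=\sigma_X^2$ for all $i$, and

$$\Pr\Big\{\max_{i\ne j}|\mathbf K^{ij}_{\tilde{\mathbf x}\tilde{\mathbf x}}|>\sigma_X^2\sqrt{\tfrac6N\ln L}\Big\}<\frac1L.$$

*Proof:* Here $\mathbf K_{\tilde{\mathbf x}\tilde{\mathbf x}}=\sigma_X^2\mathbf w\mathbf w^T$, and the rows of $\mathbf w$ have unit length. An off-diagonal element is $\sigma_X^2/N$ times a sum of $N$ independent signs. By Lemma 1, each of the $\binom L2$ pairs contributes probability at most $2L^{-3}$. ■

## III. The Role of the Condition $L\le N$

Neither (4) nor the argument of [1] uses the hypothesis $L\le N$. Without it, (3b) is false.

Take $\rho=1/2$, $N=14k$ and $L=2^{5k}$, and let $k\to\infty$. Then $\alpha^2<\frac{40}7\ln2<3.97$. For a row whose signs are all equal, $\mathbf K^{ii}_{\tilde{\mathbf x}\tilde{\mathbf x}}/\sigma_X^2-1=\frac2N\sum_jm_j$ tends to $2$, and so eventually exceeds $\alpha$. Such a row occurs with probability

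$$1-(1-2^{1-N})^L\sim2^{1-9k},$$

whereas the right-hand side of (3b) is $2^{1-10k}$.

The lost factor therefore cannot be recovered by rearranging the estimates of [1]. A proof of (3b) needs an additional step that limits $L$ in terms of $N$.

## IV. Conclusions

For a Gauss-Markov source with $0<\rho<1$ and a random sign projection with $1<L\le N$, we proved both decorrelation bounds of [1] with their stated constants. Averaging out one sign at a time gives the off-diagonal bound at once, and the diagonal bound up to a factor $L$. The same averaging, combined with the recursion (6) and a sharper estimate of $\cosh$, removes that factor.
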